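# ITERATED TOTAL VARIATION DENOISING WITH SMOOTHED NORMALS IS MINIMAX FOR PIECEWISE CONSTANT IMAGES WITH SMOOTH EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the denoising of planar periodic images that are constant between disjoint closed curves of Hölder class $C^\beta$, observed in Gaussian white noise of level $\epsilon$. We modify the Bregman iteration of Osher, Burger, Goldfarb, Xu, and Yin by smoothing the field of normals that it feeds back. For every $\beta>1$, solving $O(\log\log(1/\epsilon))$ Rudin–Osher–Fatemi problems then gives mean squared error $O(\epsilon^{2\beta/(\beta+1)})$. This is the minimax rate, with no logarithmic loss, and the parameters can be chosen from the data. The unmodified iteration saturates: on the pixel grids used for $\beta>2$, and at any fixed time up to $\epsilon^{-1}\log^{-2}(1/\epsilon)$, its error is at least $\epsilon^{4/3}$ up to logarithms, even for straight edges.

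**Key words.** iterative regularization, total variation, Bregman distances, smoothed normals, minimax rates, saturation

**AMS subject classifications.** 49Q20, 62G08, 65J22, 68U10

## 1. Introduction

This paper asks how accurately an edge can be recovered by repeated total variation regularization. Let $\Omega=\mathbb T^2$ be the unit torus. An image $g:\Omega\to[0,1]$ is observed in white noise of known level $\epsilon$,

$$dY=g\,dx+\epsilon\,dW,\tag{1.1}$$

and $f$ denotes the average of these data over the pixels of a fine grid. Write $J(u)=|Du|(\Omega)$ for the total variation and $\|\cdot\|$ for the $L^2$ norm. The Rudin–Osher–Fatemi (ROF) model [17] minimizes $J(u)+\frac\lambda2\|u-f\|^2$. Osher, Burger, Goldfarb, Xu, and Yin [15] improved on it with the Bregman iteration

$$v_k=\operatorname*{arg\,min}_v\Big\{J(v)-\langle p_{k-1},v\rangle+\frac{\lambda_k}2\|v-f\|^2\Big\},\qquad p_k=p_{k-1}+\lambda_k(f-v_k),\qquad p_0=0.\tag{1.2}$$

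They derived (1.2) from a method of Lysaker, Osher, and Tai [13], which goes back to the processing of surfaces in [19]. That method first denoises the unit normals of the level lines, obtaining a field $z$ with $|z|\le1$. It then fits an image to both $z$ and $f$:

$$u=\operatorname*{arg\,min}_u\Big\{\int_\Omega\big(|Du|-z\cdot Du\big)+\frac\lambda2\|u-f\|^2\Big\}.\tag{1.3}$$

The denoising of normals in [13] is a nonconvex problem. It was removed in [15] by taking the normals of the previous iterate as they stand, which turns (1.3) into (1.2).

We show that this step matters for the attainable accuracy, and that a convolution followed by a normalization suffices to carry it out. Suppose that $g$ is constant between finitely many disjoint closed $C^\beta$ curves. Our main results are the following.

- Alternate (1.3) with a convolution of the normals of a few level lines. For every $\beta>1$ and suitable parameters, $O(\log\log(1/\epsilon))$ steps produce $u$ with $\mathbb E\|u-g\|^2\le C\epsilon^{2\beta/(\beta+1)}$ (Theorem 3.6). No estimator has a better worst-case rate (Proposition 4.1).
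- The same rate is reached without knowing $\beta$, the grey values, or the topology of the regions (Corollary 3.7).
- For an image with two straight edges and sufficiently fine pixels, (1.2) has error at least $c\,\epsilon^{4/3}\log^{-2}(1/\epsilon)$ for all deterministic steps with $\lambda_1+\dots+\lambda_k\le\epsilon^{-1}\log^{-2}(1/\epsilon)$ (Theorem 4.2). In this range, smoothing the normals gains a power of $\epsilon$ whenever $\beta>2$.

The rate $\epsilon^{2\beta/(\beta+1)}$ is classical, and it can be attained by searching over large families of candidate sets [12, 14]. Much of geometric multiscale analysis was developed to approach it by practical algorithms. Wedgelets come within a logarithmic factor for $\beta\le2$ [9], curvelets are nearly optimal for $\beta=2$ [2], and bandlets come within a logarithmic factor for all $\beta$ by a best basis search [10]. The last two also handle smoothly varying regions.

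For total variation, the standard bounds are of order $\epsilon$ up to logarithms [11], the order given by wavelets. Faster rates are known for the anisotropic model when the edges are parallel to the axes [5, 20]. Error estimates for (1.2) under source conditions are given in [1, 18]. Our contribution is to show that the isotropic, first order functional $J$ can exploit any amount of edge smoothness, at the exact minimax rate and with no search over shapes or bases.

Section 2 describes the procedure, section 3 analyzes it, and section 4 contains the lower bounds.

## 2. Feeding back smoothed normals

### 2.1. Images and data

Let the pixel side $\eta$ be the reciprocal of an integer, and let $\Pi$ denote averaging over pixels. Then $f=\Pi g+\xi$, where $\xi$ takes independent $\mathcal N(0,\epsilon^2/\eta^2)$ values on the pixels. For a set $E$, the variable $\int_E\xi$ is centered Gaussian with variance $\epsilon^2\|\Pi\chi_E\|^2$.

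Fix $\beta>1$ and $L\ge4$. A *$(\beta,L)$-edge set* $\Gamma$ is a nonempty union of at most $L$ closed curves at mutual distance at least $1/L$. Each curve has length in $[1/L,L]$ and an arclength parametrization $\gamma$ with

$$\|\gamma'\|_{C^{\beta-1}}\le L,\qquad|\gamma(x)-\gamma(x')|\ge|x-x'|/L.$$

Distances are periodic, and for integer $\beta$ we read $C^{\beta-1}$ as $C^{\beta-2,1}$.

Given a finite nonempty set of thresholds $\Sigma\subset[1/L,1-1/L]$, put

$$N(u)=\sum_{s\in\Sigma}\chi_{\{u>s\}}.$$

The class $\mathcal G$ consists of the measurable $g:\Omega\to[0,1]$ such that

- $|g-s|\ge1/L$ for every $s\in\Sigma$;
- $N(g)$ is locally constant off a $(\beta,L)$-edge set $\Gamma$ and jumps across each of its curves.

Such an image may contain arbitrary texture between the thresholds. The subclass $\mathcal G_0$ consists of those $g$ that are themselves locally constant off $\Gamma$.

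### 2.2. The procedure

Take an integer $m\ge\max(\beta,\#\Sigma)$ and an even function $\rho\in C_c^\infty(-1,1)$ with

$$\int\rho=1,\qquad\int r^i\rho(r)\,dr=0\quad(1\le i\le m),\qquad\rho\ge-\frac1{30m}.\tag{2.1}$$

To construct one, start from a narrow nonnegative even bump of mass one. Its higher moments are small, so they can be cancelled by a small combination of fixed even functions of mass zero.

For a bandwidth $\ell>\epsilon$, define

$$V[u](P)=\frac1\ell\,\nabla_P\int_\Omega\rho\Big(\frac{|P-P'|}\ell\Big)N(u)(P')\,dP'.$$

This is a weighted average of the unit normals of the level lines $\{u=s\}$, $s\in\Sigma$. It satisfies

$$|V[u](P)-V[g](P)|\le C\ell^{-2}\int_{|P'-P|<\ell}|N(u)-N(g)|\,dP'.\tag{2.2}$$

ALGORITHM 1. Put $\theta_*=(\epsilon/\ell)^2$, $\theta_k=\theta_*^{\,1-(3/4)^k}$, and $\lambda_k=\theta_k^{3/2}/\epsilon$. Let $\bar k\ge1$ be the first index with $\theta_k\le e\,\theta_*$. Let $u_0$ be the average of $f$ over a partition of $\Omega$ into $\lceil(\epsilon\ell)^{-1/2}\rceil^2$ equal squares. For $k=1,\dots,\bar k$,

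- compute $V_k=V[u_{k-1}]$ and $z_k=V_k/\max(|V_k|,\frac12)$;
- let $u_k$ solve (1.3) with $z=z_k$ and $\lambda=\lambda_k$.

The field $z_k$ is Lipschitz, so $u_k$ is the unique ROF minimizer for the data $f-\lambda_k^{-1}\operatorname{div}z_k$. As in (1.2), the penalty is a generalized Bregman distance of $J$, here with the subgradient $-\operatorname{div}z_k\in\partial J(0)$. Note that $\bar k=O(\log\log(1/\epsilon))$.

The following heuristic explains the parameters. Suppose the normals are wrong by an angle $\theta$. The true edge then costs about $\theta^2$ in (1.3), which permits a displacement $\theta^2/\lambda$. Noise displaces the edge by about $\epsilon^{4/3}\lambda^{1/3}$. The two agree when $\lambda=\theta^{3/2}/\epsilon$, and both equal $h=\epsilon\sqrt\theta$. Smoothing over a length $\ell$ leaves the new angular error $h/\ell=\sqrt{\theta_*\theta}$. Each step therefore halves $\log(\theta/\theta_*)$. The factor $3/4$ in the algorithm leaves room for constants and local fluctuations.

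## 3. Analysis of the procedure

Throughout this section $g\in\mathcal G$ and

$$L^{-1}\le\ell\,\epsilon^{-2/(\beta+1)}\le L,\qquad L^{-1}\le\eta\ell/\epsilon^2\le L.\tag{3.1}$$

Constants $c,C>0$ depend only on $\beta,L,m,\rho$. We take $\epsilon$ small in terms of the same quantities, and $o(1)$ terms are uniform. Put

$$\mathcal L=\log(1/\epsilon),\qquad\kappa=\frac{\min(2,\beta-1)}{10(\beta+1)}.$$

In sections 3.1–3.3 we consider a single step, with $\theta\in[\theta_*,\theta_1]$, $h=\epsilon\sqrt\theta$, and $\lambda=\theta^{3/2}/\epsilon=\theta^2/h$. From (3.1),

$$\ell^{\beta-1}\le C\theta,\qquad\eta\le Ch,\qquad\theta\le C\epsilon^{5\kappa},\qquad\frac h\theta+\frac h\ell+\frac{\epsilon^2}h\le C\epsilon^{10\kappa}.\tag{3.2}$$

### 3.1. The smoothed normals

For each curve of $\Gamma$, let $n(x)$ be the unit normal pointing to the side where $N(g)$ is larger. Mollifying $n$ at a fixed small scale gives $\tilde n$ with $|\tilde n-n|\le1/10$ and $|\tilde n'|\le C$. By the uniform continuity of $\gamma'$ and the chord–arc condition, there is $y_0\ge c$ such that

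$$\Phi(x,y)=\gamma(x)+y\,\tilde n(x),\qquad|y|<y_0,$$

is a uniformly bi-Lipschitz $C^1$ diffeomorphism onto a *tube* around the curve. For $y_0$ small the tubes are disjoint and $\operatorname{dist}(\Phi(x,y),\Gamma)\ge|y|/2$. We use $(x,y)$ as coordinates in the tubes and write $\|\cdot\|_q$ for the norm of $L^q(\Gamma,dx)$. The field $V[g]$ vanishes outside the strips $|y|\le2\ell$.

LEMMA 3.1. *At the point $\Phi(x,y)$, $|y|\le2\ell$, we have*

$$|V[g]\cdot\gamma'(x)|\le C(\ell^{\beta-1}+|y|),\qquad V[g]\cdot n(x)\ge-\tfrac1{10}.$$

*Moreover, $V[g]\cdot n(x)\ge\frac34$ for $|y|\le c_1\ell$, with a constant $c_1\in(0,1)$.*

*Proof.* Let $j\in\{1,\dots,m\}$ be the jump of $N(g)$ across the curve. Near the curve,

$$V[g](P)=\frac j\ell\int\rho\Big(\frac{|P-\gamma(t)|}\ell\Big)n(t)\,dt.\tag{3.3}$$

First let $P=\gamma(x)$, and normalize so that $x=0$ and $P=0$. The signed chord length $r(t)=\operatorname{sgn}(t)|\gamma(t)|$ is a $C^1$ parameter near $0$. Let $\tilde\gamma(r)$ be the curve in this parameter.

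If $\gamma_0$ is the Taylor polynomial of $\gamma$ of degree $\lceil\beta\rceil-1$, then $r(t)=t\,|\gamma_0(t)/t|+O(|t|^\beta)$. The main term is analytic near $0$, with uniform bounds and derivative one at $0$. Inverting it gives

$$\tilde\gamma(r)=r\gamma'(0)+\sum_{2\le i<\beta}a_ir^i+O(|r|^\beta).$$

Since $\rho$ is even, integration by parts and (2.1) yield

$$\frac1\ell\int\rho\Big(\frac{|\gamma(t)|}\ell\Big)\gamma'(t)\,dt=-\frac1{\ell^2}\int\rho'\Big(\frac r\ell\Big)\tilde\gamma(r)\,dr=\gamma'(0)+O(\ell^{\beta-1}).$$

Rotating by a right angle, we get $V[g](\gamma(x))=j\,n(x)+O(\ell^{\beta-1})$.

Moving $P$ to $\Phi(x,y)$ changes the values of $\rho$ in (3.3) by $O(|y|/\ell)$. This proves the last claim. It also proves the first, because $|n(t)\cdot\gamma'(x)|\le C\ell^{\min(1,\beta-1)}$ on the range of integration. That range has length at most $3\ell$, and $0<n(t)\cdot n(x)\le1$ on it. The lower bound on $\rho$ now gives the second claim. □

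Now let $V=V[g]+U$ be a smooth field and $z=V/\max(|V|,\frac12)$. Put

$$T(x)=\sup_{|y|\le2\ell}|U(\Phi(x,y))|,\qquad[U]_q=\|T\|_q+\ell^{1/q}\|U\|_{L^\infty(\Omega)},\qquad y_1=\min(\theta,c_1\ell).$$

We shall assume that

$$\|U\|_{L^\infty(\Omega)}\le\epsilon^{-\kappa}\theta.\tag{3.4}$$

LEMMA 3.2. *Assume (3.4). Let $\nu$ be a unit vector and $\mathsf e=1-z\cdot\nu$. Outside the strips $|y|\le2\ell$ we have $\mathsf e\ge\frac12$. Everywhere in the tubes,*

$$|\nu\cdot\Phi_x|\le C\big(\sqrt{\mathsf e}+\theta+|y|+T(x)\big),\qquad1\le5\,\nu\cdot\Phi_y+20\,\mathsf e.\tag{3.5}$$

*If $|y|\le y_1$ and $\nu$ is the normal of the curve $\Phi(\cdot,y)$ pointing toward increasing $y$, then*

$$\mathsf e\le C(\theta+T(x))^2.\tag{3.6}$$

*Proof.* By (3.2) and (3.4), $U=o(1)$. Hence $|z|\le\frac12$ outside the strips. Wherever $|z|\le\frac12$ we have $\mathsf e\ge\frac12$, and (3.5) is immediate.

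Where $|z|>\frac12$ we have $|V|>\frac14$. Lemma 3.1 then gives $z/|z|=n(x)+o(1)$, and

$$z\cdot\Phi_y\ge\tfrac25,\qquad|z\cdot\Phi_x|\le C(\theta+|y|+T(x)).$$

Together with $|\nu-z|^2\le2\mathsf e$, these imply (3.5). For $|y|\le y_1$ we have $|z|=1$. For the normal $\nu$ in the statement, $z\cdot\nu>0$, so $\mathsf e\le1-(z\cdot\nu)^2\le C|z\cdot\Phi_x|^2$. □

### 3.2. The noise on thin rectangles

Let $R$ be a rectangle of width $a_1$ and height $a_2$, either in the coordinates of a tube or in Cartesian coordinates. In the Cartesian case $\Phi$ denotes the identity. Halving both sides $j$ times produces the $4^j$ cells of generation $j$. For a cell $Q$ put $\xi(Q)=\int_{\Phi(Q)}\xi$. Define

$$b_R(x)=2\sum_{j\ge0}\max_{Q'}\frac{|\xi(Q')|}{|Q'|^{1/2}},$$

where $Q'$ runs over the children of the $2^j$ cells of generation $j$ that lie above $x$.

LEMMA 3.3. *Let $\vartheta=a_2/a_1$. For every $W\in BV(R)$,*

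$$\Big|\int_{\Phi(R)}\xi W\Big|\le\int_Rb_R(x)\Big(\vartheta^{-1/2}|D_xW|+\vartheta^{1/2}|D_yW|+\vartheta^{1/2}a_2^{-1}|W|\,dx\,dy\Big).\tag{3.7}$$

*For each $x$ and $q\ge1$,*

$$\|b_R(x)\|_{L^q(\mathbb P)}\le C\epsilon\sqrt q\,\log^{3/2}(2+a_2/\eta).\tag{3.8}$$

*If $\eta\ge\epsilon^2$, then for any fixed family of at most $\epsilon^{-10}$ rectangles, with probability at least $1-\epsilon^{20}$,*

$$\sup_{R,x}b_R(x)\le K:=C\epsilon\mathcal L^{3/2}.\tag{3.9}$$

*Proof.* Let $W_j$ be the average of $W$ over the cells of generation $j$, so that $W_j\to W$ in $L^1$. On such a cell $Q$, Poincaré's inequality gives

$$\int_Q|W_{j+1}-W_j|\le2^{-j}\big(a_1|D_xW|(Q)+a_2|D_yW|(Q)\big).$$

The difference $W_{j+1}-W_j$ is constant on each child $Q'$. Its pairing with $\xi$ is therefore at most the right-hand side times $\max_{Q'}|\xi(Q')|/|Q'|$. Summing over $Q$ and $j$ gives the first two terms of (3.7). The constant $W_0$ gives the third.

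A pixel meets the image of a cell $Q$ of generation $j$ in area at most $C\eta2^{-j}a_2$. Hence

$$\operatorname{Var}\xi(Q)\le\epsilon^2\|\Pi\chi_{\Phi(Q)}\|_{L^\infty}|\Phi(Q)|\le C\epsilon^2|Q|\min(1,2^{-j}a_2/\eta).$$

The usual bound for a maximum of Gaussian variables shows that the $j$th term of $b_R(x)$ has $L^q(\mathbb P)$ norm at most $C\epsilon\sqrt{q+j}\,\min(1,2^{-j}a_2/\eta)^{1/2}$. Summation gives (3.8). By a union bound, with the stated probability every $\xi(Q)$ of generation $j$ is within $C\sqrt{\mathcal L+j}$ standard deviations of zero. This gives (3.9). □

Cut each tube along $y=0$ and $|y|=2^ih$, $i\ge0$, and keep the slabs that meet $\{|y|<y_0/2\}$. The height of a slab is comparable to $h+|y|$ on it. Tile each slab by congruent rectangles whose aspect ratio is comparable to

$$\vartheta(y)=\theta+|y|.$$

This is possible because $h\le\theta$. Let $B(x)$ be the sum of $\epsilon^{-1}(1+i)^{-3}b_R(x)$ over the rectangles $R$ above $x$, where $i$ indexes the outer boundary of the slab. With $\Lambda(y)=\log^3(e+|y|/h)$, Lemma 3.3 gives, for $W$ supported in $\{|y|\le y_0/2\}$,

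$$|\langle\xi,W\rangle|\le C\int_{y\ne0}B\Lambda\,\epsilon\vartheta^{1/2}\Big(\frac{|D_xW|}\vartheta+|D_yW|+\frac{|W|\,dx\,dy}{h+|y|}\Big).\tag{3.10}$$

It also gives

$$\|B(x)\|_{L^q(\mathbb P)}\le C\sqrt q\,\log^{3/2}(2+h/\eta).\tag{3.11}$$

Let $\mathcal A$ be the event that (3.9) holds for the unit square and for the rectangles of all the steps $k\le\bar k$. On $\mathcal A$ we have $B\le C\mathcal L^{3/2}$.

### 3.3. One step of the iteration

Let $u$ solve (1.3), and write $\operatorname{Per}(E)=J(\chi_E)$. We use a standard fact (see [3]): if $u$ is the ROF minimizer for data $\hat f\in L^2$, then for every $s$ the set $\{u>s\}$ minimizes $\operatorname{Per}(E)/\lambda+\int_E(s-\hat f)$. In our case $F=\{u>s\}$ minimizes

$$E\mapsto\frac1\lambda\int_\Omega\big(|D\chi_E|-z\cdot D\chi_E\big)+\int_E(s-f).\tag{3.12}$$

Call a level $s$ *admissible* if $s\in\Sigma$, or if $g\in\mathcal G_0$ and $s\in\mathbb R$. For such a level, the boundary of $G=\{g>s\}$ is a possibly empty union of curves of $\Gamma$. In their tubes, $G=\{y>0\}$.

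The next step needs to know that the error is not concentrated along a short piece of the edge. We therefore estimate $w=\chi_F-\chi_G$ with a weight. Put $\langle y\rangle=1+|y|/h$. For $q\ge1$ let

$$\omega=\langle\min(|y|,y_1)\rangle^{q-1}$$

in the tubes of $\partial G$, and let $\omega=\langle y_1\rangle^{q-1}$ elsewhere. The local noise and the local error of the normals are measured together by

$$A(x)=1+B(x)+T(x)/\theta.$$

LEMMA 3.4. *Assume $\mathcal A$ and (3.4). Let $s$ be admissible and $1\le q\le\epsilon^{-\kappa}$. Then*

$$\int_\Omega\omega\,w\,(s-\Pi g)\le Ch\int_{\partial G}A^2\,dx+\int_\Omega\omega\,(\Psi+\Psi_0)\,|w|.\tag{3.13}$$

*Here $\Psi=CqA(x)^2\langle y\rangle^{-2/3}$ in the tubes of $\partial G$, and $\Psi=0$ elsewhere. The function $\Psi_0\ge0$ does not depend on $s$, is uniformly $o(1)$, and satisfies $\|\Psi_0\|^2\le q^2h$.*

*Proof.* Write $D\chi_F=\nu|D\chi_F|$ and $\mathsf e=1-z\cdot\nu$, and put

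$$\mathcal X=\frac1\lambda\int_\Omega\omega\,\mathsf e\,|D\chi_F|.$$

The assumptions imply $A\le C\epsilon^{-\kappa}$.

*Step 1: Comparison.* For $0<t<y_1$, let $S_t$ be the union of the strips $|y|<t$ around $\partial G$. Compare $F$ in (3.12) with the set that equals $F$ in $S_t$ and equals $G$ outside $S_t$. For almost every $t$, its boundary on $\partial S_t$ is the set where $w\ne0$. On both sides of the strip, the inner normal of this boundary points toward increasing $y$. By (3.6) and $\theta^2/\lambda=h$,

$$\frac1\lambda\int_{\Omega\setminus S_t}\mathsf e\,|D\chi_F|+\int_{\Omega\setminus S_t}w\,(s-f)\le Ch\int_{\partial S_t}A^2|w|.$$

Comparison with $G$ itself gives the same inequality with integrals over $\Omega$ on the left and $Ch\int_{\partial G}A^2$ on the right. Integrate the first inequality against $d\langle t\rangle^{q-1}$ and add the second. The result is

$$\mathcal X+\int\omega\,w\,(s-\Pi g)\le Ch\int_{\partial G}A^2+Cq\int_{S_{y_1}}\frac{\omega A^2|w|}{\langle y\rangle}+\langle\xi,\omega w\rangle.\tag{3.14}$$

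*Step 2: Noise near $\partial G$.* Let $\sigma(y)$ be a Lipschitz cutoff, equal to $1$ for $|y|\le y_0/4$ and to $0$ for $|y|\ge y_0/2$. All integrals in this step are over the tubes of $\partial G$. Put

$$\mu=A^2\Lambda^2\epsilon\vartheta^{1/2},\qquad\mathcal Y=q\int\frac{\omega\mu\,|w|}{h+|y|}\,dx\,dy.$$

Apply (3.10) to $W=\sigma\omega w$, noting that $Dw=D\chi_F$ for $y\ne0$. Up to the Jacobian of $\Phi$, the measures $D_x\chi_F$ and $D_y\chi_F$ have densities $\nu\cdot\Phi_x$ and $\nu\cdot\Phi_y$ with respect to $|D\chi_F|$. The first inequality in (3.5) gives $|\nu\cdot\Phi_x|\le C(\sqrt{\mathsf e}+A\vartheta)$. Since $\lambda\epsilon^2/\vartheta\le\epsilon\vartheta^{1/2}$, Young's inequality gives

$$CB\Lambda\,\epsilon\vartheta^{-1/2}\sqrt{\mathsf e}\le\frac{\mathsf e}{4\lambda}+C'\mu.$$

Consequently,

$$|\langle\xi,\sigma\omega w\rangle|\le\tfrac14\mathcal X+C\int\sigma\omega\mu\,|D\chi_F|+C\mathcal Y.\tag{3.15}$$

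The second inequality in (3.5) replaces the length in the middle term by a signed derivative:

$$\int\sigma\omega\mu\,|D\chi_F|\le C\int\sigma\omega\mu\,D_y\chi_F+C'\int\omega\mu\,\mathsf e\,|D\chi_F|.$$

The last integral is $o(1)\mathcal X$, because $\lambda\mu\le C\theta^{3/2}\epsilon^{-2\kappa}\mathcal L^6=o(1)$. In the other integral, write $\chi_F=\chi_G+w$ and integrate by parts on each line $x=\text{const}$. We have $\sigma\omega\mu=hA^2$ at $y=0$ and $|\partial_y(\sigma\omega\mu)|\le Cq\,\omega\mu/(h+|y|)$. Thus (3.15) becomes

$$|\langle\xi,\sigma\omega w\rangle|\le\tfrac12\mathcal X+Ch\int_{\partial G}A^2+C\mathcal Y.\tag{3.16}$$

*Step 3: Noise away from $\partial G$.* Extend $\sigma$ by zero outside the tubes of $\partial G$. The weight $\omega$ is constant on the support of $1-\sigma$. By (3.7) for the unit square,

$$|\langle\xi,(1-\sigma)\omega w\rangle|\le CK\Big(\int(1-\sigma)\,\omega\,|D\chi_F|+\int\omega|w|\Big).$$

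Outside the strips $|y|\le2\ell$ we have $\mathsf e\ge\frac12$. In the tube of a curve that does not belong to $\partial G$, the function $\chi_G$ is constant. Multiply the second inequality in (3.5) by a cutoff in that tube and integrate by parts in $y$. This bounds the mass of $|D\chi_F|$ on its strip by $C\int\mathsf e|D\chi_F|+C\int|w|$, with both integrals over the tube. Since $\lambda K=o(1)$,

$$|\langle\xi,(1-\sigma)\omega w\rangle|\le\tfrac12\mathcal X+CK\int\omega|w|.\tag{3.17}$$

*Step 4: Conclusion.* Insert (3.16) and (3.17) into (3.14), and use

$$\frac\mu{h+|y|}\le A^2\Lambda^2\Big(\frac1{\langle y\rangle}+\frac\epsilon{\sqrt{h+|y|}}\Big).$$

This proves (3.13) with $\Psi_0=Cq\,\epsilon^{1-2\kappa}\mathcal L^6\,(h+\operatorname{dist}(\cdot,\Gamma))^{-1/2}$. By (3.2),

$$\Psi_0\le C\epsilon^{2\kappa}\mathcal L^6,\qquad\|\Psi_0\|^2\le Cq^2\epsilon^{2-4\kappa}\mathcal L^{13}\le q^2h.\qquad\square$$

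PROPOSITION 3.5. *Assume $\mathcal A$ and (3.4), and put $q_*=30/\kappa$. Then*

$$\sum_{s\in\Sigma}\big|\{u>s\}\triangle\{g>s\}\big|\le Ch\|A\|_8^8,\tag{3.18}$$

$$\big[V[u]-V[g]\big]_q\le Cq^2\sqrt{\theta_*\theta}\,\|A\|_{4q}^4\qquad\text{for }q_*\le q\le\epsilon^{-\kappa}.\tag{3.19}$$

*If $g\in\mathcal G_0$, then also*

$$\|u-g\|^2\le Ch\|A\|_4^4.\tag{3.20}$$

*Proof.* Let $s\in\Sigma$ and $q\ge2$. On pixels that do not meet $\partial G$ we have $w(s-\Pi g)\ge|w|/L$. On the other pixels $\langle y\rangle\le C$, so their contribution can be included in $\Psi$. In (3.13), absorb $\Psi_0$, as well as $\Psi$ on the set where $\Psi\le1/(4L)$. On the remaining set $\langle y\rangle\le(CqA^2)^{3/2}$. Integrating over it in $y$ gives

$$\int_\Omega\omega|w|\le h\int_\Gamma(CqA^2)^{2q}\,dx.\tag{3.21}$$

The choice $q=2$ proves (3.18).

For (3.19), we treat the parts of $w$ inside and outside $S_{y_1}$ separately. By (3.2) we have $h/y_1\le C\epsilon^{10\kappa}$, and also $qA^2\le C\epsilon^{-3\kappa}$. For $q\ge q_*$, (3.21) therefore gives

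$$\int_{\Omega\setminus S_{y_1}}|w|\le(C\epsilon^{10\kappa})^{q-1}(C\epsilon^{-3\kappa})^{2q}\le\epsilon^2=\ell^2\theta_*.$$

For the inner part, put $\phi_s(x)=\int_{|y|<y_1}|w|\,dy$ on $\partial G$, and $\phi_s=0$ on the other curves. Since $|w|\le1$,

$$\int_{|y|<y_1}\omega|w|\,dy\ge2\int_0^{\phi_s/2}(y/h)^{q-1}dy=\frac{2h}q\Big(\frac{\phi_s}{2h}\Big)^q.$$

Hence $\phi=\sum_{s\in\Sigma}\phi_s$ satisfies $\|\phi\|_q\le Cq^2h\|A\|_{4q}^4$. By (2.2),

$$|V[u](P)-V[g](P)|\le C\ell^{-2}\int_{|\gamma(x)-P|\le C\ell}\phi(x)\,dx+C\theta_*.$$

Young's and Hölder's inequalities give $[V[u]-V[g]]_q\le C\|\phi\|_q/\ell+C\theta_*$. Since $h/\ell=\sqrt{\theta_*\theta}$ and $A\ge1$, this proves (3.19).

Finally, let $g\in\mathcal G_0$. Take $q=1$ in (3.13) and integrate over $s\in\mathbb R$. At each point,

$$\int w\,(s-g)\,ds=\tfrac12(u-g)^2,\qquad\int|w|\,ds=|u-g|.$$

Also, $\partial G$ is empty for $s\notin[0,1]$. Defining $\Psi$ by its formula in all the tubes, we obtain

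$$\tfrac12\|u-g\|^2\le Ch\|A\|_2^2+\big(\|\Psi\|+\|\Psi_0\|+\|\Pi g-g\|\big)\|u-g\|.$$

Here $\|\Psi\|^2\le Ch\|A\|_4^4$, because $\int\langle y\rangle^{-4/3}dy\le Ch$. Moreover $\|\Pi g-g\|^2\le C\eta\le Ch$. This proves (3.20). □

### 3.4. Convergence rates

Estimate (3.19) consumes integrability: a $q$th moment after the step requires a $4q$th moment before it. The required exponents grow geometrically as we go back from the last step. The room left by the schedule $\theta_k$ grows doubly exponentially, and this is why no logarithm survives.

THEOREM 3.6 (minimax rate). *Let $\beta>1$, and run Algorithm 1 with parameters satisfying (2.1) and (3.1). There are $C$ and $\epsilon_0>0$, depending only on $\beta,L,m,\rho$, such that for $\epsilon\le\epsilon_0$,*

$$\sup_{g\in\mathcal G_0}\mathbb E\|u_{\bar k}-g\|^2\le C\epsilon^{2\beta/(\beta+1)},$$

$$\sup_{g\in\mathcal G}\ \mathbb E\sum_{s\in\Sigma}\big|\{u_{\bar k}>s\}\triangle\{g>s\}\big|\le C\epsilon^{2\beta/(\beta+1)}.$$

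*Proof.* Let $U_k=V_k-V[g]$, and let $h_k,B_k,A_k$ be the quantities of step $k$.

The squares defining $u_0$ have side comparable to $\sqrt{\epsilon\ell}=\ell\theta_1$. The average of $\xi$ over one of them has standard deviation at most $C\theta_1$. With probability at least $1-\epsilon^{20}$, all these averages are smaller than $1/L$ in absolute value. In that case $N(u_0)=N(g)$ at distance more than $C\ell\theta_1$ from $\Gamma$, and (2.2) gives $\|U_1\|_{L^\infty}\le C\theta_1$.

Let $\mathcal E_0$ be the intersection of this event with $\mathcal A$, and put

$$\mathcal E_k=\mathcal E_{k-1}\cap\{\|U_k\|_{L^\infty}\le\epsilon^{-\kappa}\theta_k\},\qquad q_k=4^{\bar k-k}q_*,$$

$$x_k=\theta_k^{-1}\big\|\mathbf 1_{\mathcal E_{k-1}}[U_k]_{q_k}\big\|_{L^{q_k}(\mathbb P)}.$$

Then $x_1\le C_1$ for a constant $C_1$, and $q_k\le C\mathcal L^5\le\epsilon^{-\kappa}$.

Write $j=\bar k-k$ and $r_k=\log(\theta_k/\theta_*)$. By the definition of $\bar k$,

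$$\tfrac34\big(\tfrac43\big)^j<r_k\le\big(\tfrac43\big)^j.$$

Moreover $h_k/\eta\le Ce^{r_k/2}$ and $\sqrt{\theta_*\theta_k}=e^{-r_k/4}\theta_{k+1}$. On $\mathcal E_k$ we may apply (3.19) with $q=q_{k+1}=q_k/4$. Using (3.11) and Fubini's theorem, we obtain

$$x_{k+1}\le Cq_k^2e^{-r_k/4}\big(\sqrt{q_k}\,(1+r_k)^{3/2}+x_k\big)^4\le a_j(1+x_k)^4,$$

where $a_j=C^{j+1}\exp(-\frac3{16}(\frac43)^j)$.

Since $a_j\to0$, there is a constant $j_0$ such that $a_j(1+C_1)^4\le C_1$ for $j\ge j_0$. The bound $x_k\le C_1$ therefore persists until at most $j_0$ steps remain. Applying the recursion to these remaining steps gives $x_k\le C$ for all $k\le\bar k$.

By Markov's inequality,

$$\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le\ell^{-1}(C\epsilon^\kappa)^{q_k}\le\epsilon^{20}.$$

Hence $\mathcal E_{\bar k}$ fails with probability at most $\epsilon^{19}$. At the last step, $h_{\bar k}$ and $\eta$ are both comparable to $\epsilon^{2\beta/(\beta+1)}$. By (3.11) and $x_{\bar k}\le C$, the expectation of $\mathbf 1_{\mathcal E_{\bar k}}\|A_{\bar k}\|_8^8$ is bounded. Estimates (3.18) and (3.20) give the required bounds on $\mathcal E_{\bar k}$.

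On the complement, the symmetric differences have area at most one. Comparison with $u=0$ in (1.3) gives $\|u_{\bar k}\|\le2\|f\|$, and $\mathbb E\|f\|^4\le C\epsilon^{-4}$. By the Cauchy–Schwarz inequality, the complement contributes $O(\epsilon^7)$. □

### 3.5. Choosing the parameters from the data

The parameters of Theorem 3.6 depend on $\beta$ and on rough knowledge of the grey values. A standard validation argument removes this dependence.

Generate an independent white noise $W'$. Then $Y^\pm=Y\pm\epsilon W'$ are independent observations of $g$ at noise level $\sqrt2\epsilon$. Fix one kernel (2.1) for each $m$. Run Algorithm 1 on $Y^+$, with this noise level, for

- all dyadic $\ell\in[4\epsilon,\frac14]$, with $\eta$ the largest dyadic number not exceeding $\epsilon^2/\ell$;
- all integers $2\le m\le\log\log(1/\epsilon)$;
- all nonempty $\Sigma\subset\{1/m,\dots,(m-1)/m\}$.

The number of runs is bounded by a power of $\mathcal L$. Let $\hat u$ minimize $\|u\|^2-2\int u\,dY^-$ among their outputs.

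COROLLARY 3.7. *Let $\beta>1$ and $L\ge4$. Suppose $g:\Omega\to[0,1]$ is locally constant off a $(\beta,L)$-edge set and jumps by at least $1/L$ across each curve. Then, for $\epsilon\le\epsilon_0(\beta,L)$,*

$$\mathbb E\|\hat u-g\|^2\le C(\beta,L)\,\epsilon^{2\beta/(\beta+1)}.$$

*Proof.* The image has at most $L+1$ grey values. Take $m=m(\beta,L)$ large, and let $\Sigma$ consist of the grid points at distance at least $1/m$ from all of them. Every jump of $g$ then crosses a point of $\Sigma$. Theorem 3.6, with a larger $L$, applies to one of the runs. Call its output $u^*$.

By the definition of $\hat u$,

$$\|\hat u-g\|^2\le\|u^*-g\|^2+2\sqrt2\,\epsilon\,\Xi\,\|\hat u-u^*\|.$$

Conditionally on $Y^+$, the variable $\Xi$ is a maximum of absolute values of standard Gaussians, one for each run. The triangle and Young inequalities give $\|\hat u-g\|^2\le3\|u^*-g\|^2+16\epsilon^2\Xi^2$. Finally, $\mathbb E\,\Xi^2\le C\log\mathcal L$. □

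### 3.6. Related work

The functional (1.3) and the idea of smoothing normals before fitting are due to [13, 19]. Its iteration and the connection with Bregman distances are due to [15]. The study of ROF minimizers through their level sets is well established [3, 4], and it is applied to statistical questions for the anisotropic model in [20].

Problem (3.12) describes an interface in a random field. The balance between noise and slope behind Lemma 3.3 also governs the random field Ising model [8] and its linearization [16], where decompositions by scales are used. The shear argument in section 4 adapts an idea from the theory of minimal surfaces in random environments [6, 7].

Our analysis does not cover corners, junctions, or blur. We assume that each convex problem (1.3) is solved exactly in $BV(\Omega)$.

## 4. Lower bounds

We first recall why Theorem 3.6 cannot be improved. The argument is classical [12].

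PROPOSITION 4.1. *For small $\epsilon$, every estimator $\tilde u$ based on (1.1) satisfies $\sup_{g\in\mathcal G_0}\mathbb E\|\tilde u-g\|^2\ge c\,\epsilon^{2\beta/(\beta+1)}$.*

*Proof.* Let $1/\ell$ be an integer comparable to $\epsilon^{-2/(\beta+1)}$, and let $\varphi\ge0$ be a small fixed bump supported in $(0,1)$. Consider the indicator functions of the sets

$$\Big\{0<y<\tfrac12+\sum_i\tau_i\,\ell^\beta\varphi(x/\ell-i)\Big\},\qquad\tau\in\{0,1\}^{1/\ell}.$$

They belong to $\mathcal G_0$. Their squared distances are $\ell^{\beta+1}\int\varphi$ times the Hamming distances, and $\ell^{\beta+1}$ is comparable to $\epsilon^2$. Assouad's lemma gives the bound $c\,\ell^{-1}\ell^{\beta+1}$. □

We now turn to the iteration (1.2). For $\beta>2$ and small $\epsilon$, every dyadic pixel size allowed by (3.1) satisfies the hypothesis below, so the two methods can be compared on identical data.

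THEOREM 4.2 (saturation). *Let $g=\chi_G$ with $G=\mathbb T\times(0,\frac12)$, and let $\eta$ be dyadic with $\epsilon^2\le\eta\le\epsilon^{4/3}\mathcal L^{-2}$. Let $k$ and $\lambda_1,\dots,\lambda_k>0$ be deterministic, with $t=\sum_j\lambda_j\le\epsilon^{-1}\mathcal L^{-2}$. For small $\epsilon$, the iterate $v_k$ of (1.2) satisfies*

$$\mathbb E\|v_k-g\|^2\ge c\,\epsilon^{4/3}\mathcal L^{-2},$$

*with an absolute constant $c>0$.*

*Proof.* Here $\Pi g=g$. Let $\mathcal A$ now be the event that (3.9) holds for all rectangles made of pixels. It is invariant under translations by whole pixels. On $\mathcal A$, after enlarging the constant in $K$, we have $|\int_E\xi|\le K(\operatorname{Per}(E)+|E|)$ for all $E$. Note that $tK=o(1)$. The complement of $\mathcal A$ contributes $o(\epsilon^2)$ to each expectation estimated below.

*Step 1: The iterates are bounded.* Since $p_j\in\partial J(v_j)$, we have $\int_Ep_j\le\operatorname{Per}(E)$ for all $E$. By the coarea formula, equality holds for the superlevel sets of $v_j$.

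We show by induction that $-1\le v_j\le2$ on $\mathcal A$. Let $E=\{v_j>2\}$. From $p_j=\sum_{i\le j}\lambda_i(\xi+g-v_i)$ we obtain

$$\operatorname{Per}(E)=\int_Ep_j\le tK(\operatorname{Per}(E)+|E|)+2t|E|,$$

so $\operatorname{Per}(E)\le5t|E|$. Since $\int_E(p_j-p_{j-1})\ge0$,

$$0\le\int_E(f-v_j)\le\big(K(5t+1)-1\big)|E|.$$

Hence $|E|=0$. The lower bound is symmetric. In particular, $|p_k/t-\xi|\le2$.

*Step 2: Reduction to one geometric problem.* Let $F=\{v_k>\frac12\}$, so that $|F\triangle G|\le4\|v_k-g\|^2$. As above, $\operatorname{Per}(F)\le5t$ on $\mathcal A$. If $t$ is below a small absolute constant $t_0$, the isoperimetric inequality gives $|F\triangle G|\ge\frac14$, and we are done.

Suppose that $t\ge t_0$. Put $M=3+5/t_0$ and $\psi=\xi+M(2g-1)$. Define

$$\mathcal M(\psi)=\min_E\Big\{\frac{\operatorname{Per}(E)}t-\int_E\psi\Big\}.$$

Let $F^*=F^*(\psi)$ be the largest minimizer, and put $d=|F^*\triangle G|$. Up to a constant, this energy equals $\operatorname{Per}(E)/t-\int_E\xi+M|E\triangle G|$. The set $F$ minimizes $\operatorname{Per}(E)-\int_Ep_k$. Testing each minimizer against the other gives, on $\mathcal A$,

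$$Md\le M|F\triangle G|+2|F\triangle F^*|.$$

Hence $d\le5|F\triangle G|$. Let $h$ be the largest dyadic number not exceeding $\epsilon^{4/3}\mathcal L^{-2}$. It suffices to prove $\mathbb Ed\ge h/2$.

*Step 3: The boundary of $F^*$ is nearly horizontal.* Let $\vartheta$ be the smallest dyadic number with $\vartheta^{3/2}\ge tK$. Then $\eta\le\vartheta=o(1)$. Let $X_1$ and $X_2$ be the total masses of $|D_x\chi_{F^*}|$ and $|D_y\chi_{F^*}|$. Compare $F^*$ with $G$, and apply (3.7) on a tiling by $1\times\vartheta$ rectangles. On $\mathcal A$ this gives

$$\operatorname{Per}(F^*)-2+4d\le\vartheta X_1+\vartheta^2(X_2+2).$$

Thus $\operatorname{Per}(F^*)\le3$. The vertical lines on which $\chi_{F^*}$ is constant have measure at most $2d$, so $X_2\ge2-4d$. Therefore

$$X_1^2\le\operatorname{Per}(F^*)^2-X_2^2\le6(\vartheta X_1+5\vartheta^2),$$

and $X_1\le C\vartheta$.

*Step 4: Shifting a group of columns is cheap.* Let $I$ be a dyadic interval such that $h|I|$ is comparable to $\epsilon^2$ and $M\sqrt{2h|I|}\le\epsilon/8$. Obtain $\tilde\psi$ from $\psi$ by shifting the columns over $I$ upward by $h$. We claim that

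$$\mathbb E\mathcal M(\tilde\psi)\le\mathbb E\mathcal M(\psi)+o(\epsilon^2).\tag{4.1}$$

Let $\zeta(x)$ equal $h$ on $I$, decrease linearly to zero on two adjacent intervals of length $a=h/\vartheta$, and vanish elsewhere. Let $S$ be the union of the vertical strips over these two intervals. As a competitor, take the image $\tilde F$ of $F^*$ under $(x,y)\mapsto(x,y+\zeta(x))$. With $w=\chi_{\tilde F}-\chi_{F^*}$,

$$\mathcal M(\tilde\psi)-\mathcal M(\psi)\le\frac{\operatorname{Per}(\tilde F)-\operatorname{Per}(F^*)}t-\int_S\psi w.$$

We take expectations on $\mathcal A$ and use the invariance of the law of $F^*$ under horizontal pixel translations. By Step 3, the expected masses of $|D\chi_{F^*}|$ and $|D_x\chi_{F^*}|$ on $S$ are at most $Ca$ and $C\vartheta a$, respectively.

The shear multiplies a length element with normal $\nu$ by at most $1-\zeta'\nu_1\nu_2+\frac12\zeta'^2$. The linear terms of the two strips cancel in expectation. The perimeter term therefore contributes at most $C\vartheta^2a/t$.

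For the other term, we have

$$\|w\|_{L^1(S)}\le h|D\chi_{F^*}|(S),\qquad|D_yw|(S)\le2|D\chi_{F^*}|(S),$$

$$|D_xw|(S)\le2|D_x\chi_{F^*}|(S)+\vartheta|D\chi_{F^*}|(S).$$

Applying (3.7) on $a\times h$ rectangles shows that this term contributes at most $C(ha+K\sqrt\vartheta\,a)$. The total is at most $C(\vartheta h/t+h^2/\vartheta)$. Since $t\ge t_0$, we have $\vartheta/t\le CK^{2/3}$ and $\vartheta\ge cK^{2/3}$. The total is thus $O(\epsilon^2/\mathcal L)$, which proves (4.1).

*Step 5: The shift cannot be detected.* Put $\delta=\chi_{I\times(1/2,1/2+h)}-\chi_{I\times(0,h)}$. The field $\tilde\psi$ has the law of $\psi'=\psi+2M\delta$. Using $F^*(\psi')$ as a competitor for $\psi$ gives

$$\mathcal M(\psi)\le\mathcal M(\psi')+2M\int_{F^*(\psi')}\delta.$$

By (4.1), $\mathbb E\int_{F^*(\psi')}\delta\ge-o(\epsilon^2)$. The laws of $\psi$ and $\psi'$ are at total variation distance at most $M\|\delta\|/\epsilon\le\frac18$, and $|\int_E\delta|\le h|I|$ for every $E$. Hence

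$$\mathbb E\int_{F^*}\delta\ge-\tfrac14h|I|-o(\epsilon^2).$$

On the other hand, $\int_G\delta=-h|I|$, so translation invariance gives

$$\mathbb E\int_{F^*}\delta\le-h|I|+|I|\,\mathbb Ed.$$

It follows that $\mathbb Ed\ge h/2$ for small $\epsilon$. □
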